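\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\sA}{\mathsf A}
\newcommand{\sC}{\mathsf C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}

\begin{document}

\title{Fixed Poles and Least Order of Functional Observers with Delay-Free Internal Dynamics for Generic Time-Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the least order of a functional observer for a generic linear system with state delay $\tau$ and measurement delays $\tau$ and $h\ge\tau$. The observer may use arbitrary point delays of the input and the output, but none of its own state, and its error must be decoupled from the plant. For every plant, a single polynomial decides existence and gives the poles shared by all such observers.

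For generic plants with $n$ states, $p\le n$ outputs and stable fixed poles, the least order is obtained in closed form, for any number of functionals and any ratio $h/\tau$. With one output it is $n(b-a+1)+an(n-1)/2$ when $h/\tau=b/a$ in lowest terms, and no observer exists when $h/\tau$ is irrational. With two outputs and an irrational ratio it is $n^2$. In all remaining cases only $n$ poles are fixed, and the others can be assigned freely at the least order. Two examples illustrate the results.
\end{abstract}

\section{Introduction}

A functional observer estimates $z(t)=Fx(t)$ from the input and output of a plant, and its main attraction is its low order. For a time-delay plant it is particularly convenient to have an observer whose own state is never delayed. The error then obeys an ordinary differential equation, and its decay rate is read from finitely many poles.

Functional observers with state delays were studied by Darouach \cite{dar}. Trinh, Nam and Fernando \cite{TNF} added delayed measurements, and called the observer with delay-free internal dynamics Structure-A. When an observer of order $\rank(F)$ does not exist, they enlarge $z(t)$ by \emph{generalized functionals}, which act on delayed states. For $h=\tau$ they give a necessary and sufficient test for a chosen enlargement. In one of their examples, a single functional of a second-order plant is estimated by a third-order observer with no free pole. This raises the question addressed here: how many generalized functionals are really needed, and how does this number depend on the mismatch between the two delays?

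The subsequent papers \cite{TNN,T} use internal delays in the observer to enlarge the admissible measurement delay. For plants without delay, Fernando \cite{Fer} has determined the least order with assignable poles, which never exceeds $n-p$. Delay-free error dynamics for time-delay plants have been obtained by coefficient assignment over rings \cite{EK} and by a change of coordinates that may raise the dimension \cite{HZP}. Those designs rely on observability over the ring of delay operators, which a purely delayed output does not provide. It is also known that a finite spectrum obtained with point delays may contain eigenvalues that cannot be moved \cite{Met,KU}. To our knowledge, none of this work gives the least order of a Structure-A observer.

\medskip
\noindent\textbf{Contributions:}
For an arbitrary plant, we identify the fixed poles, show that their stability is equivalent to existence, and bound the order from below. The main result is Table~\ref{tab}, which gives the exact least order for generic plants. Each entry is attained by a construction and is a lower bound for every choice of generalized functionals and of input and output delays. For instance, when the fixed poles are stable, estimating all $12$ states of a generic plant from two outputs requires order $42$ if $h=\tau$, order $72$ if $h=1.5\tau$, and order $144$ if $h=\sqrt2\,\tau$.

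\begin{table}[h]
\centering
\caption{Generic least order for $n$ states, $p\le n$ outputs and $r\le n$ functionals, when the fixed poles are stable. Here $\gcd(a,b)=1$, $\ell=\lfloor n/p\rfloor$ and $\mu=\max\{\ell-b,0\}$.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\hline
$h/\tau$ & Outputs & Least order & Fixed poles at that order\\
\hline
$b/a$ & $p=1$ & $n(b-a+1)+a\binom n2$ & all\\
integer $b$ & $p\ge2$ & $\min\{\max\{n,r\ell\},\ n\ell-p\binom{\mu+1}2\}$ & eigenvalues of $A$\\
$b/a$, $a\ge2$ & $p\ge2$ & $\max\{n,r\ell\}$ & eigenvalues of $A$\\
irrational & $p=1$ & no observer exists & \\
irrational & $p=2$ & $n^2$ & all\\
irrational & $p\ge3$ & $\max\{n,r\lfloor (n+1)/p\rfloor\}$ & eigenvalues of $A$\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Organization:}
The problem is stated in Section~II, and the algebraic tools are collected in Section~III. Section~IV treats arbitrary plants. Sections~V and VI treat rational and irrational $h/\tau$, each with an example. Section~VII concludes, and the Appendix proves the technical lemmas.

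\section{System Description and Problem Statement}

As in \cite{TNF}, consider
\begin{equation}\label{plant}
\begin{aligned}
\dot x(t)&=Ax(t)+A_\tau x(t-\tau)+Bu(t),\\
y(t)&=C_\tau x(t-\tau)+C_hx(t-h),\qquad z(t)=Fx(t),
\end{aligned}
\end{equation}
where $x(t)\in\RR^n$, $y(t)\in\RR^p$, $1\le p\le n$, $h\ge\tau>0$, and $F\in\RR^{r\times n}$ has rank $r\ge1$.

Let $(\nabla^\theta x)(t)=x(t-\theta)$, and let $\cD$ be the integral domain of finite real combinations of the shifts $\nabla^\theta$, $\theta\ge0$. Put
\[
\delta:=\nabla^\tau,\qquad \kappa:=\nabla^{h-\tau},\qquad
\sA:=A+\delta A_\tau,\qquad \sC:=C_\tau+\kappa C_h ,
\]
so that $\dot x=\sA x+Bu$ and $y=\delta\sC x$.

\medskip
\noindent{\it Functional Observer Structure-A}

Consider
\begin{equation}\label{obs}
\hat z=Lw+My,\qquad \dot w=Nw+Gy+Ju,\qquad w(t)\in\RR^q,
\end{equation}
where $L$ and $N$ are real matrices and $M$, $G$ and $J$ have entries in $\cD$. We call \eqref{obs} an \emph{observer} of order $q$ if $N$ is Hurwitz and some matrix $T$ over $\cD$ satisfies the decoupling equations
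\begin{equation}\label{dec}
T\sA=NT+\delta G\sC,\qquad F=LT+\delta M\sC,\qquad J=TB .
\end{equation}
After an initial interval, $\varepsilon=w-Tx$ then satisfies $\dot\varepsilon=N\varepsilon$, and $\hat z-z=L\varepsilon\to\mathbf 0$.

The undelayed terms of \eqref{dec} show that $\rank(L)=r$, so one may take $L=(I_r\ \ \mathbf 0)$. The last $q-r$ components of $w$ then estimate generalized functionals. The Structure-A observers of \cite{TNF} are the case in which $h=\tau$, $M$ is constant, and $T$, $G$ and $J$ are affine in $\delta$.

Decoupling is required in \cite{TNF} as well. Under a mild controllability assumption it is no restriction.

\begin{lemma}\label{l:dec}
Let $(A+\delta_0A_\tau,B)$ be controllable for some $\delta_0\in\CC$. If a system \eqref{obs} gives $\hat z-z\to\mathbf 0$ for all inputs and initial histories, then deleting the unobservable part of $(L,N)$ leaves an observer.
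\end{lemma}
\begin{proof}See Appendix.\end{proof}

The problem is to find the least order $q_{\min}$ of an observer and the poles common to all observers.

\section{Notation and Preliminaries}

We write $(x)_+=\max\{x,0\}$, and $\col(\cdot)$ stacks its arguments vertically. The module generated by the rows of a polynomial matrix $P$ is $\row(P)$. For a space $\mathcal M$ of polynomial rows, $\mathcal M_{\le k}$ and $\mathcal M_{<k}$ denote its elements of degree at most $k$ and less than $k$. A polynomial matrix is \emph{reduced} if the leading coefficient vectors of its rows are independent. Put
\[
\cO_k(X,Y):=\col(X,XY,\dots,XY^k),\qquad \cO_k:=\cO_k(\sC,\sA).
\]

For fixed $n,p,r$ and $h/\tau$, a statement holds \emph{generically} if it holds for all $(A,A_\tau,C_\tau,C_h,F)$ outside the zero set of a nonzero polynomial. Two standard principles are used. First, the generic rank of a matrix that depends polynomially on the data is at least its rank in any one example. Second, suppose an algebraic condition involves $e$ auxiliary complex parameters and has codimension greater than $e$ for each value of them. Then generically it holds for no value of the parameters.

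\begin{lemma}[see \cite{For,Kai}]\label{l:red}
Every submodule $\mathcal M\subseteq\RR[s]^{1\times r}$ has a reduced basis $P$. If its rows $P_i$ have degrees $\eta_1\le\eta_2\le\cdots$, then
\begin{equation}\label{pred}
\deg\sum_i g_iP_i=\max_i\,(\deg g_i+\eta_i)
\end{equation}
for all polynomials $g_i$. In particular, $\dim\mathcal M_{<\ell}=\sum_i(\ell-\eta_i)_+$. If $\mathcal M$ has rank $r$, then $\RR[s]^{1\times r}/\mathcal M$ has dimension $\sum_i\eta_i$, and multiplication by $s$ on it has characteristic polynomial proportional to $\det P$. The ordered degrees $\nu_i$ of any rank-$r$ submodule of $\mathcal M$ satisfy $\nu_i\ge\eta_i$.
\end{lemma}

The next lemma is a form of classical pole placement, and the one after it is an elementary dimension count.

\begin{lemma}\label{l:comp}
Let $\mathcal M\subseteq\RR[s]^{1\times r}$ have a square reduced basis $P_0$. Let $\Pi$ be a reduced matrix, possibly empty, with rows in $\mathcal M_{<\ell}$, such that $\mathcal M/\row(\Pi)$ is torsion-free. Let $f$ be a monic real polynomial of degree $\dim\mathcal M_{<\ell}-\dim\row(\Pi)_{<\ell}$. Then $\Pi$ can be completed, by rows of $\mathcal M$ of degree at least $\ell$, to a square reduced matrix whose determinant is proportional to $f\det P_0$.
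\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{lemma}\label{l:codim}
The pairs $(X,Y)\in\CC^{p\times n}\times\CC^{n\times n}$ for which $\cO_k(X,Y)$ does not have full rank form a set of codimension at least
\begin{itemize}
\item[(i)] $\min\{p,\ (k+1)p-n+1\}$, if $(k+1)p\ge n$;
\item[(ii)] $n-(k+1)p+1$, if $(k+1)p\le n$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

For fixed complex values of $\delta$ and $\kappa$, the pair $(\sC,\sA)$ is a surjective linear function of the plant data. The same codimensions therefore apply to the plant.

\section{Fixed Poles and Order Bounds for an Arbitrary Plant}

For $\pi=\sum_j\pi_js^j\in\RR[s]^{1\times r}$, put $\pi[F]:=\sum_j\pi_jF\sA^j$. When $u=\mathbf 0$, the signal $\pi(\frac{d}{dt})z$ is the generalized functional $\pi[F]x$. If $A_\tau$ is nonsingular, the degree of $\pi[F]$ in $\delta$ equals $\deg\pi$, so $\pi\mapsto\pi[F]$ is injective.

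Let $\cS_k$ be the real space of all $\pi$ of degree at most $k$ such that
\begin{equation}\label{rel}
\pi[F]=\delta g\,\cO_k=\delta\sum_{j=0}^kg_j\sC\sA^j
\end{equation}
for some row $g=(g_0,\dots,g_k)$ over $\cD$, and let $\cS_{-1}=\{0\}$. Since $\cS_k$ and $s\cS_k$ lie in $\cS_{k+1}$, the union
\[
\cK:=\bigcup_k\cS_k
\]
is an $\RR[s]$-module. If $\cK$ has rank $r$, let $\eta_1\le\dots\le\eta_r$ be the row degrees of a reduced basis, and let $\chi$ be its determinant, scaled to be monic. Otherwise put $\chi=0$.

Call $\ell$ \emph{saturating} if the rows of every $\cO_k$ are $\cD$-combinations of the rows of $\cO_\ell$. In that case $\cS_k=\cK_{\le k}$ for all $k\ge\ell$. By the Cayley--Hamilton theorem, $n-1$ is saturating.

Deleting from $g$ all shifts $\nabla^\theta$ with $\theta\notin\mathbb Z\tau+\mathbb Zh$ preserves \eqref{rel}. This leaves two cases.
\begin{itemize}
\item If $h/\tau=b/a$ in lowest terms, then $g$ may be taken polynomial in $d:=\nabla^{\tau/a}$, where $\delta=d^a$ and $\kappa=d^{b-a}$. The pairs $(d_0^a,d_0^{b-a})$ with $d_0\in\CC\setminus\{0\}$ are called \emph{admissible}.
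\item If $h/\tau$ is irrational, then $g$ may be taken to be a Laurent polynomial in the independent variables $\delta$ and $\kappa$. All pairs of nonzero complex numbers are called admissible.
\end{itemize}
A number $\lambda$ is a \emph{hidden eigenvalue}, with vector $v\ne\mathbf 0$, if either $Av=\lambda v$ or
\begin{equation}\label{hid}
(A+\delta_0A_\tau)v=\lambda v,\qquad (C_\tau+\kappa_0C_h)v=\mathbf 0
\end{equation}
for an admissible pair $(\delta_0,\kappa_0)$. No relation between $\delta_0$ and $e^{-\lambda\tau}$ is required, so $\lambda$ need not be a characteristic root of the plant.

The following lemma turns relations \eqref{rel} into observer parameters by the usual observer-form construction \cite{Kai}.

\begin{lemma}\label{l:real}
Let $P$ be an $r\times r$ reduced matrix whose $i$th row has degree $k_i$ and lies in $\cS_{k_i}$. Then \eqref{dec} has a solution with $q=\sum_ik_i$ and $\det(sI-N)$ proportional to $\det P$.
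\end{lemma}

\begin{proof}
Let $\pi_{ij}$ and $g_{ij}$ be the coefficients in \eqref{rel} for row $i$. Since $F$ has full row rank, $\cS_0=\{0\}$ and $k_i\ge1$. Put
\[
P_*=\col(\pi_{ik_i}),\qquad M=P_*^{-1}\col(g_{ik_i}),\qquad E=F-\delta M\sC,
\]
\[
T_{im}=\sum_{j=m}^{k_i}(\pi_{ij}F-\delta g_{ij}\sC)\sA^{j-m},\qquad 0\le m\le k_i .
\]
Then $T_{i0}=\mathbf 0$, $E=P_*^{-1}\col(T_{ik_i})$, and
\[
T_{im}\sA=T_{i,m-1}-\pi_{i,m-1}E+\delta(g_{i,m-1}-\pi_{i,m-1}M)\sC,\qquad m\ge1 .
\]
Stack the rows $T_{im}$ with $m\ge1$ into $T$. These identities become $E=LT$ and $T\sA=NT+\delta G\sC$, with $L$ and $N$ real. Set $J=TB$. By the same recursion, the rows of $L$ generate $\RR^{1\times q}$ under $N$ and satisfy $\sum_j\pi_{ij}LN^j=\mathbf 0$. Comparing dimensions shows that $N$ represents multiplication by $s$ on $\RR[s]^{1\times r}/\row(P)$.
\end{proof}

The next theorem adapts the minimal-basis approach to least-order design \cite{For} to the present setting.

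\begin{thm}\label{t:gen}
For every plant \eqref{plant}, the following statements hold.
\begin{itemize}
\item[(i)] For every solution of \eqref{dec}, $\chi$ divides $\det(sI-N)$. An observer exists if and only if $\chi$ is nonzero and Hurwitz. Every hidden eigenvalue with $Fv\ne\mathbf 0$ is a root of $\chi$.
\item[(ii)] For every $\ell\ge0$, the order of every observer satisfies
\begin{equation}\label{low}
q\ge\sum_{i=1}^r\max\{\eta_i,\ell\}-\dim\cS_{\ell-1}.
\end{equation}
\item[(iii)] Let $\chi\neq0$ be Hurwitz and let $\ell$ be saturating. Suppose there is a submodule $\cK'\subseteq\cK$ such that $\cK/\cK'$ is torsion-free and $\cS_k=\cK'_{\le k}$ for all $k<\ell$. Then \eqref{low} is attained, with any prescribed monic real Hurwitz quotient $\det(sI-N)/\chi$ of the appropriate degree. This applies in particular if $\cS_{\ell-1}=\{0\}$.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Necessity:} Given a solution of \eqref{dec}, let $\mathcal N=\{\pi:\sum_j\pi_jLN^j=\mathbf 0\}$. By induction on $j$, the rows of $F\sA^j-LN^jT$ are $\cD$-combinations of the rows of $\delta\cO_j$. Hence $\mathcal N_{\le k}\subseteq\cS_k$ for all $k$, and $\mathcal N\subseteq\cK$. The quotient $\RR[s]^{1\times r}/\mathcal N$ is isomorphic to an $N$-invariant subspace of $\RR^{1\times q}$, and it maps onto $\RR[s]^{1\times r}/\cK$. Thus $\chi$ is nonzero and divides $\det(sI-N)$. If $\nu_i$ are the ordered degrees of $\mathcal N$, then Lemma~\ref{l:red} gives
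\[
q\ge\sum_i\nu_i=\sum_i\max\{\nu_i,\ell\}-\dim\mathcal N_{<\ell},
\]
which implies \eqref{low}.

\emph{Sufficiency:} If $\chi\ne0$ is Hurwitz, apply Lemma~\ref{l:comp} to $\cK$ with $\ell=n-1$, empty $\Pi$ and any Hurwitz $f$. Lemma~\ref{l:real} then gives an observer with characteristic polynomial $f\chi$.

For (iii), let $\Pi$ consist of the rows of degree less than $\ell$ in a reduced basis of $\cK'$. Both $\cK/\cK'$ and $\cK'/\row(\Pi)$ are torsion-free, so $\cK/\row(\Pi)$ is too. Moreover, $\row(\Pi)_{<\ell}=\cS_{\ell-1}$. In the completion given by Lemma~\ref{l:comp}, every row of degree $k$ lies in $\cS_k$. Lemma~\ref{l:real} yields the order $\sum_i\eta_i+\sum_i(\ell-\eta_i)_+-\dim\cS_{\ell-1}$, which is the bound \eqref{low}.

\emph{Hidden eigenvalues:} Evaluate \eqref{rel} at the admissible pair, or take its undelayed terms if $Av=\lambda v$, and multiply by $v$. This gives $\pi(\lambda)Fv=0$ for all $\pi\in\cK$. Hence $\chi(\lambda)=0$ whenever $Fv\ne\mathbf 0$.
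\end{proof}

\begin{remark}
Since $f$ is arbitrary, the roots of $\chi$ are exactly the \emph{fixed poles}. Replacing $A$ by $A-\gamma I$ replaces $\chi(s)$ by $\chi(s+\gamma)$. A generic plant with $\chi\ne0$ therefore remains generic, and has stable fixed poles, after every sufficiently large shift.
\end{remark}

\section{Least Order of Functional Observers for the Case of Rational $h/\tau$}

Let $h/\tau=b/a$ in lowest terms. Put $C_*=C_h$ if $h>\tau$, and $C_*=C_\tau+C_h$ if $h=\tau$. The block $\sC\sA^j$ has degree at most $b-a+aj$ in $d$, and its coefficient of that degree is $C_*A_\tau^j$. Define
\[
q_1:=n(b-a+1)+a\binom n2 .
\]

The following lemma counts hidden eigenvalues. For $h=\tau$, the count is an instance of the known number of eigenvalues of a rectangular pencil \cite{SS}. The second case is used in Section~VI.

\begin{lemma}\label{l:count}
Generically, the number of distinct hidden eigenvalues with $Fv\ne\mathbf 0$ is at least $q_1$ if $p=1$ and $h/\tau=b/a$, and at least $n^2$ if $p=2$ and $h/\tau$ is irrational.
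\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{thm}\label{t:one}
Let $p=1$, let $h/\tau=b/a$, and let $(C_*,A_\tau)$ be observable. For every $F$, the polynomial $\chi$ is nonzero and $\deg\chi\le q_1$. If $\chi$ is Hurwitz, then $q_{\min}=\deg\chi$. Generically $\deg\chi=q_1$, which equals $n(n+1)/2$ when $h=\tau$.
\end{thm}

\begin{proof}
The square matrix $\cO_{n-1}$ is reduced in $d$, and its determinant has degree $q_1-n$. Since $\pi[F]$ is a polynomial in $\delta$, its divisibility by $\delta$ amounts to $n$ linear conditions. Membership of the quotient in $\row(\cO_{n-1})$ amounts to $q_1-n$ further conditions. Thus $\cK$ has codimension at most $q_1$.

If $\pi\in\cK$ has degree $k$, then $\pi[F]=\delta g\cO_{n-1}$ has degree at most $ak$ in $d$. By \eqref{pred}, $g_j=0$ for $j\ge k$, so $\pi\in\cS_k$. Lemma~\ref{l:real} therefore applies to a reduced basis of $\cK$ and gives $\det(sI-N)=\chi$. Theorem~\ref{t:gen}(i) and Lemma~\ref{l:count} complete the proof.
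\end{proof}

With two or more outputs the additional fixed poles generically disappear, but the order can still be quadratic in $n$. For integer ratios we need the following rank statement.

\begin{lemma}\label{l:rank}
Let $b,\mu\ge1$ and $\ell=b+\mu$, with $p\ell\le n$. Let $D(s)=D_0+sD_1$ be $n\times n$, and put $\hat C=C_\tau+C_hD^{b-1}$. For generic $(D_0,D_1,C_\tau,C_h,F)$, the rows of
\[
s^jF\quad(0\le j<\ell)\qquad\text{and}\qquad s^j\hat CD^i\quad(i\ge1,\ j\ge0,\ i+j\le\mu)
\]
span a real space of dimension $\min\{n\ell,\ r\ell+p\binom{\mu+1}2\}$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{thm}\label{t:multi}
Let $p\ge2$, $h/\tau=b/a$, $\ell=\lfloor n/p\rfloor$ and $\mu=(\ell-b)_+$. Generically $\chi=\det(sI-A)$, so an observer exists if and only if $A$ is Hurwitz, and then
\[
q_{\min}=
\begin{cases}
\min\big\{\max\{n,r\ell\},\ n\ell-p\binom{\mu+1}2\big\},& a=1,\\[1mm]
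\max\{n,r\ell\},& a\ge2 .
\end{cases}
\]
The remaining $q_{\min}-n$ poles can be assigned freely.
\end{thm}

\begin{proof}
\emph{Step 1: The module $\cK$.} Since $(\ell+1)p\ge n+1$, Lemma~\ref{l:codim}(i) gives codimension at least two. Generically, therefore, $\cO_\ell$ has rank $n$ for every $d\in\CC$, and so it has a polynomial left inverse. Hence $\ell$ is saturating, and $\pi\in\cK$ if and only if $\delta$ divides $\pi[F]$, that is, $\sum_j\pi_jFA^j=\mathbf 0$. The $\eta_i$ are thus the observability indices of $(F,A)$. Generically they sum to $n$ and differ by at most one, so
\begin{equation}\label{step1}
\chi=\det(sI-A),\qquad \sum_i\max\{\eta_i,\ell\}=\max\{n,r\ell\}.
\end{equation}

\emph{Step 2: Relations of low degree.} Generically $A_\tau$ is nonsingular and $\cO_{\ell-1}(C_*,A_\tau)$ has full row rank, so $\cO_{\ell-1}$ is reduced in $d$. For $k<\ell$, let $\mathcal Y_k$ be the real span of the rows of
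\begin{equation}\label{Y}
d^i\delta\sC\sA^j,\qquad i,j\ge0,\quad i+aj+b\le ak .
\end{equation}
By \eqref{pred}, a row $\pi$ of degree at most $k$ lies in $\cS_k$ if and only if $\pi[F]\in\mathcal Y_k$.

\emph{Step 3: The case $a\ge2$.} We show that generically no nontrivial combination of the rows \eqref{Y}, with $k=\ell-1$, is a polynomial in $\delta=d^a$. Then $\cS_{\ell-1}=\{0\}$, and Theorem~\ref{t:gen}(iii) applies.

The claim is a rank condition, so one example suffices. Let $\Sigma_m$ be the single-output plant with $m$ states given by
\[
A=\diag(4^i)_{i=1}^m,\quad A_\tau=\diag(2^i)_{i=1}^m,\quad C_\tau=(1,\dots,1),\quad C_h=(1,2,\dots,m).
\]
For this plant, the Vandermonde formula gives
\begin{equation}\label{vand}
\det\cO_{m-1}=\prod_i(1+i\kappa)\prod_{i<j}(2^j-2^i)(2^i+2^j+\delta).
\end{equation}
Take the direct sum of $p$ copies of $\Sigma_\ell$ and $n-p\ell$ unmeasured states. In one copy, a combination of the rows \eqref{Y} has components
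\[
\xi_i=\delta(1+i\kappa)\,\gamma(4^i+2^i\delta,\ d)
\]
for a polynomial $\gamma$ in two variables. Suppose every $\xi_i$ is a polynomial in $\delta$, necessarily of degree less than $\ell$. At $\delta=-2^i-2^j$, with $j\ne i$, we have $(1+j\kappa)\xi_i=(1+i\kappa)\xi_j$. The $a\ge2$ corresponding values of $d$ give distinct values of $\kappa$, because $\gcd(a,b-a)=1$. Hence $\xi_i=\xi_j=0$ at this point. Thus $\xi_i$ vanishes at $\ell-1$ nonzero points and at $\delta=0$, so $\xi_i=0$. By \eqref{vand}, the combination is trivial.

\emph{Step 4: The case $a=1$.} If $\mu=0$, then $\mathcal Y_{\ell-1}=\{0\}$ and we conclude as in Step~3. Let $\mu\ge1$. The plant equation allows a delay to be exchanged for a derivative. Put
\[
D(s)=A_\tau^{-1}(sI-A),\qquad \hat C=C_\tau+C_hD^{b-1},\qquad W=\cO_{\mu-1}(\hat C,D)\,D .
\]
The map $\xi\mapsto\xi[I]$ is a degree-preserving bijection from $\RR[s]^{1\times n}$ onto $\RR[\delta]^{1\times n}$. It satisfies
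\[
(s\xi)[I]=\xi[I]\sA,\qquad (\xi D)[I]=\delta\,\xi[I],\qquad (\pi F)[I]=\pi[F].
\]
In particular, it sends $s^j\hat CD^{i+1}$ to $\delta^{i+1}\sC\sA^j$. The matrix $W$ is reduced, with leading coefficient blocks $C_*A_\tau^{-j}$, $b\le j<\ell$. Hence $\row(W)_{\le k}$ corresponds to $\mathcal Y_k$ for $k<\ell$. With $\cK':=\{\pi:\pi F\in\row(W)\}$, we obtain
\[
\cS_k=\cK'_{\le k}\quad(k<\ell),\qquad \cK=\{\pi:\pi F\in\row(D)\}.
\]
The map $\pi\mapsto\pi FD^{-1}$ embeds $\cK/\cK'$ in $\RR[s]^{1\times n}/\row(\cO_{\mu-1}(\hat C,D))$. This module is torsion-free if $\cO_{\mu-1}(\hat C,D)$ has full row rank for every $s\in\CC$. For fixed $s$, $A_\tau$ and $C_h$, the map $(C_\tau,A)\mapsto(\hat C,D)$ is a polynomial automorphism. Since $\mu p\le n-p$, Lemma~\ref{l:codim}(ii) gives codimension at least two, so the rank condition holds generically. Theorem~\ref{t:gen}(iii) therefore applies.

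Finally, put $Q=n\ell-p\binom{\mu+1}2$. Since $\mu<\ell$ and $p\ell\le n$, we have $Q\ge n(\ell+1)/2\ge n$. The space $\cS_{\ell-1}$ is isomorphic to the intersection of $\RR[s]_{<\ell}^{1\times r}F$ and $\row(W)_{<\ell}$, which have dimensions $r\ell$ and $p\binom{\mu+1}2$. A generic plant gives a generic pencil $D$, so Lemma~\ref{l:rank} yields $\dim\cS_{\ell-1}=(r\ell-Q)_+$. By \eqref{low} and \eqref{step1},
\[
q_{\min}=\max\{n,r\ell\}-(r\ell-Q)_+=\min\{\max\{n,r\ell\},Q\}.\qedhere
\]
\end{proof}

\medskip
\textit{Example 1:} Cases 3 and 4 of \cite[Example~1]{TNF} have $h=\tau$, $y(t)=x_1(t-\tau)$ and
\[
A=\begin{pmatrix}-2&1\\0&-3\end{pmatrix},\qquad
A_\tau=\begin{pmatrix}-4&1\\2&1\end{pmatrix}.
\]
The hidden eigenvalues $-2$ and $-3$ have vectors $(1,0)^{\mathsf T}$ and $(1,-1)^{\mathsf T}$. Since $\det\cO_1=1+\delta$, there is a third one at $\delta_0=-1$, namely $-4$, with vector $(0,1)^{\mathsf T}$.

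For $F=(2\ \ 1)$ all three poles are fixed, and for $F=(0\ \ 1)$ the poles $-3$ and $-4$ are fixed. These are exactly the spectra of the observers of orders three and two found in \cite{TNF}. Both designs are therefore of least order, and no further augmentation can move their poles.

Now replace $A_\tau$ by $\left(\begin{smallmatrix}0&0.1\\0&-0.5\end{smallmatrix}\right)$. The plant becomes stable for every $\tau$. However, $\delta_0=-10$ gives the hidden eigenvalue $2$ with vector $(0,1)^{\mathsf T}$, so neither functional has a Structure-A observer of any order.

\section{Least Order of Functional Observers for the Case of Irrational $h/\tau$}

Now $\delta$ and $\kappa$ are independent, and \eqref{hid} has one more unknown. Write
\[
\cO_k=\cO_k^\tau+\kappa\,\cO_k^h,\qquad \cO_k^\tau=\cO_k(C_\tau,\sA),\qquad \cO_k^h=\cO_k(C_h,\sA).
\]

\begin{thm}\label{t:irr}
Let $h/\tau$ be irrational.
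\begin{itemize}
\item[(i)] Let $p=1$. If $A_\tau$ is nonsingular and $(C_\tau,A_\tau)$ and $(C_h,A_\tau)$ are observable, then no observer exists, whatever $F$ is.
\item[(ii)] Let $p=2$. Generically $\deg\chi=n^2$, and $q_{\min}=n^2$ if $\chi$ is Hurwitz.
\item[(iii)] Let $p\ge3$. Generically $\chi=\det(sI-A)$, and $q_{\min}=\max\{n,r\lfloor(n+1)/p\rfloor\}$ if $A$ is Hurwitz. The remaining $q_{\min}-n$ poles can be assigned freely.
\end{itemize}
\end{thm}

\begin{proof}
In all three parts we may assume that $A_\tau$ is nonsingular. We use the following observation.

\smallskip
$(*)$ \emph{If $\cO_k^\tau$ and $\cO_k^h$ have full row rank over $\RR(\delta)$, and $g\cO_k$ does not involve $\kappa$ for a Laurent polynomial row $g$, then $g=\mathbf 0$.}

\smallskip
\noindent Indeed, if $\kappa^i$ and $\kappa^j$ were the lowest and highest powers of $\kappa$ in $g$, then both $\kappa^i$ and $\kappa^{j+1}$ would occur in $g\cO_k$. The rank assumption in $(*)$ holds generically when $(k+1)p\le n$.

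\smallskip
\emph{Item (i).} The row $\pi[F]$ does not involve $\kappa$. Thus $(*)$ with $k=n-1$ gives $\pi[F]=\mathbf 0$ for all $\pi\in\cK$. Hence $\cK=\{0\}$ and $\chi=0$.

\smallskip
\emph{Item (ii).} The $2n\times2n$ matrix $\Omega=(\cO_{n-1}^\tau\ \ \cO_{n-1}^h)$ is generically reduced in $\delta$, with two rows of each degree $0,\dots,n-1$. An example is $C_\tau=\col(c,\mathbf 0)$ and $C_h=\col(\mathbf 0,c)$, with $(c,A_\tau)$ observable.

First take $F=I$. Let $\mathcal V\subseteq\cK$ be the real space of all $\pi$ such that
\[
\delta g\,\Omega=(\pi[I]\ \ \mathbf 0)
\]
for some row $g$ that is polynomial in $\delta$. For $k\ge n$, the rows $g$ with $\deg g_j<k-j$ form a space of dimension $2nk-n(n-1)$. The equation $g\cO_{n-1}^h=\mathbf 0$ imposes at most $nk$ conditions on it. Distinct solutions give distinct elements of $\mathcal V_{\le k}$, because $\Omega$ is nonsingular. So $\mathcal V_{\le k}$ has codimension at most
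\[
n(k+1)-\big(nk-n(n-1)\big)=n^2
\]
in $\RR[s]_{\le k}^{1\times n}$. As $k$ is arbitrary, $\mathcal V$ has codimension at most $n^2$. By Lemma~\ref{l:count} and Theorem~\ref{t:gen}(i), $\cK$ has codimension at least $n^2$. Hence $\cK=\mathcal V$.

Applying \eqref{pred} to $\Omega$ gives $g_j=\mathbf 0$ for $j\ge\deg\pi$. Thus every $\pi\in\cK$ of degree $k$ lies in $\cS_k$, and Lemma~\ref{l:real} solves \eqref{dec} with $q=n^2$. Multiplying $L$ and $M$ on the left by $F$ gives a solution of the same order for any $F$. For generic $F$, Lemma~\ref{l:count} and Theorem~\ref{t:gen}(i) now give $\chi=\det(sI-N)$, which proves (ii).

\smallskip
\emph{Item (iii).} Here let $\ell=\lfloor(n+1)/p\rfloor$. Since $(\ell+1)p\ge n+2$, Lemma~\ref{l:codim}(i) gives codimension at least three. Generically $\cO_\ell$ has rank $n$ for all $(\delta,\kappa)\in\CC^2$. By the Nullstellensatz and Cramer's rule, it has a real polynomial left inverse. As in Theorem~\ref{t:multi}, $\ell$ is saturating and \eqref{step1} holds. By Theorem~\ref{t:gen}(iii), it remains to show that $\cS_{\ell-1}=\{0\}$.

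Let $\pi\in\cS_{\ell-1}$. Then $\pi[F]=\delta\xi$, where $\xi=g\cO_{\ell-1}$ is a polynomial in $\delta$ of degree at most $\ell-2$. If $\ell p\le n$, then $(*)$ gives $\xi=\mathbf 0$ and hence $\pi=0$.

Otherwise $\ell p=n+1$ and $\ell\ge2$. We omit the index $\ell-1$. Lemma~\ref{l:codim}(i) gives codimension at least two, so generically:
\begin{itemize}
\item $\cO^\tau$ and $\cO^h$ have rank $n$ for every $\delta\in\CC$;
\item the pencils $\cO(\sC,A)$ and $\cO(\sC,A_\tau)$ have rank $n$ for every $\kappa\in\CC$, and so do their coefficients of $\kappa$.
\end{itemize}
Let $\omega=\omega_0+\dots+\omega_n\kappa^n$ be the row of signed maximal minors of $\cO$, so that $\omega\cO=\mathbf 0$. The rows $\omega_0(\delta)$ and $\omega_n(\delta)$ vanish nowhere, and so they generate the left kernels of $\cO^\tau$ and $\cO^h$ over $\RR[\delta,\delta^{-1}]$.

If the lowest power $\kappa^i$ in $g$ is negative, its coefficient annihilates $\cO^\tau$, and it can be removed by subtracting a multiple of $\kappa^i\omega$. If the highest power $\kappa^j$ has $j\ge n$, its coefficient annihilates $\cO^h$, and it can be removed using $\kappa^{j-n}\omega$. We may thus assume $g=\sum_{i=0}^{n-1}g^{(i)}\kappa^i$, with each $g^{(i)}$ Laurent in $\delta$. Comparing powers of $\kappa$ gives
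\[
(g^{(0)},\dots,g^{(n-1)})\,\Theta(\delta)=(\xi,\mathbf 0,\dots,\mathbf 0),
\]
where $\Theta$ is a square polynomial matrix of size $n(n+1)$.

The matrix $\Theta(0)$ represents $g\mapsto g\,\cO(\sC,A)$ on rows of degree less than $n$ in $\kappa$. The left kernel of this pencil is generated by its row of minors, which vanishes nowhere and has degree exactly $n$. Hence $\Theta(0)$ is nonsingular, and $g$ contains no negative power of $\delta$. The same argument with $A_\tau$ in place of $A$ shows that $\Theta$ is reduced, and that its rows arising from $\sC\sA^j$ have degree $j$. Since $\deg\xi\le\ell-2$, \eqref{pred} shows that the entries of $g$ multiplying $\sC\sA^{\ell-1}$ vanish. Now $(*)$ with $k=\ell-2$ gives $\xi=\mathbf 0$, and hence $\pi=0$.
\end{proof}

\medskip
\textit{Example 2:} Consider the unstable scalar plant
\[
\dot x(t)=-x(t)+2x(t-\tau)+u(t),\qquad y(t)=x(t-\tau)-4x(t-h),\qquad z=x,
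\]
with $h>\tau$. If $h/\tau=b/a$, the hidden eigenvalues are $-1$ and the numbers $-1+2d_0^a$ with $d_0^{b-a}=1/4$. Theorems~\ref{t:gen} and \ref{t:one} give
\[
\chi(s)=(s+1)\big((s+1)^{b-a}-2^{\,b-3a}\big).
\]
Together with Theorem~\ref{t:irr}(i), this shows that an observer exists if and only if $h/\tau$ is rational and less than $3$. The least order is then $b-a+1$. For $h=2\tau$, a least-order observer is
\[
\hat z(t)=w_1(t),\qquad \dot w_1(t)=-w_1(t)+2w_2(t)+u(t),\qquad
\dot w_2(t)=-\tfrac12w_2(t)-\tfrac12y(t)+u(t-\tau).
\]
For $h=2.01\tau$, the least order is $102$.

\section{Conclusion}

The fixed poles of Structure-A observers have been characterized for every plant, and the least order has been determined for generic plants with $p\le n$ and every ratio $h/\tau\ge1$. The order can be quadratic in $n$. With one output it cannot be bounded in terms of $n$ alone, because it depends on the numerator and denominator of $h/\tau$.

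These results concern observers that use point delays and never delay their own state. The number of input and output delays has not been minimized. For special plants not covered by Theorem~\ref{t:gen}(iii) or Theorems~\ref{t:one}--\ref{t:irr}, the exact least order is left open.

\section{Appendix: Proofs of the Technical Lemmas}

\textit{Proof of Lemma~\ref{l:dec}:}
Assume that $(L,N)$ is observable. Taking $x=\mathbf 0$ and $u=\mathbf 0$ shows that $N$ is Hurwitz. The system with state $(x,w)$, input $u$ and output $\hat z-z$ has matrices
\[
\bar A=\begin{pmatrix}\sA&\mathbf 0\\ \delta G\sC&N\end{pmatrix},\qquad
\bar B=\begin{pmatrix}B\\J\end{pmatrix},\qquad
\bar C=(\delta M\sC-F\ \ \ L).
\]
Trajectories proportional to $e^{\lambda t}$ show that its transfer matrix vanishes for all large real $\lambda$. The functions $\lambda^je^{-\lambda\theta}$ are linearly independent, so $\bar C\operatorname{adj}(sI-\bar A)\bar B=\mathbf 0$ over $\cD[s]$. Hence $\bar C\bar A^j\bar B=\mathbf 0$ for all $j$.

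Let $\mathcal Z$ be the $\cD$-module of rows $\xi$ with $\xi\bar A^j\bar B=\mathbf 0$ for all $j$. It is invariant under $\bar A$ and contains the rows of $\bar C\bar A^j$, whose second block is $LN^j$. By observability, it contains the rows of $(-T\ \ I)$ for some $T$ over $\cD$. By the controllability assumption, $(B\ \ \sA B\ \cdots\ \sA^{n-1}B)$ has a nonzero $n\times n$ minor, so $\mathcal Z$ contains no nonzero row whose second block vanishes. Therefore
\[
(-T\ \ I)\bar A=N(-T\ \ I),\qquad \bar C=L(-T\ \ I),\qquad (-T\ \ I)\bar B=\mathbf 0 ,
\]
which is \eqref{dec}. \hfill$\square$

\medskip
\textit{Proof of Lemma~\ref{l:comp}:}
Let $\mathcal M^\circ$ be generated by the rows of $P_0$ of degree less than $\ell$. By \eqref{pred}, it contains $\mathcal M_{<\ell}$. Choose rows $\Pi'$ of degree $\ell$ in $\mathcal M^\circ$ so that the leading coefficients of $\col(\Pi,\Pi')$ form a basis of the space spanned by the leading coefficients of $\mathcal M^\circ$. Let the rows of $\Xi$ represent a basis of $\mathcal M_{<\ell}/\row(\Pi)_{<\ell}$. Cancelling leading terms and using \eqref{pred} shows that they also represent a basis of $\mathcal M^\circ/\row(\col(\Pi,\Pi'))$. Moreover, there are constant matrices $X_1$ and $X_2$ with
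\[
s\Xi\equiv X_1\Xi+X_2\Pi'\pmod{\row(\Pi)}.
\]
If a complex row $c$ satisfies $cX_1=\lambda c$ and $cX_2=\mathbf 0$, then $c\Xi$ is a torsion element of the complexification of the free module $\mathcal M/\row(\Pi)$. Hence $c=\mathbf 0$, and $(X_1,X_2)$ is controllable.

Choose $K$ so that $X_1+X_2K$ has characteristic polynomial $f$. Let $P$ consist of $\Pi$, $\Pi'-K\Xi$, and the rows of $P_0$ of degree at least $\ell$. Then $P$ is square and reduced. The rows of $\Xi$ represent a basis of $\mathcal M/\row(P)$, on which $s$ acts by $X_1+X_2K$. The claim follows from Lemma~\ref{l:red}. \hfill$\square$

\medskip
\textit{Proof of Lemma~\ref{l:codim}:}
(i) Let $\cO_k(X,Y)v=\mathbf 0$ with $v\ne\mathbf 0$. If $v,Yv,\dots,Y^kv$ are independent, then $X$ satisfies $(k+1)p$ independent linear conditions, while the direction of $v$ has $n-1$ parameters. Otherwise their span is $Y$-invariant, so $\ker X$ contains an eigenvector of $Y$. This gives $n+p$ conditions against $n$ parameters.

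(ii) Let $\xi_1,\xi_2,\dots$ be the rows of $\cO_k(X,Y)$, and let $\xi_{m+1}$ be the first that depends on its predecessors. Such sequences $\xi_1,\dots,\xi_{m+1}$ have $mn+m$ parameters. Each imposes $(m+1)n$ independent linear conditions on $(X,Y)$: row $i$ of $X$ equals $\xi_i$ for $i\le p$, and $\xi_{i-p}Y=\xi_i$ for $i>p$. The codimension is thus at least $n-m\ge n-(k+1)p+1$. \hfill$\square$

\medskip
\textit{Proof of Lemma~\ref{l:count}:}
Generically $A_\tau$ is nonsingular, $A$ has $n$ distinct eigenvalues, and $(F,A)$ is observable. This accounts for $n$ hidden eigenvalues. We next count solutions of \eqref{hid}, with $v$ taken up to scale.

In the first case, \eqref{vand} shows that $\det\cO_{n-1}$ has $q_1-n$ distinct nonzero roots $d_0$ for the plant $\Sigma_n$. This is its largest possible degree, so the same holds generically. Each root gives a solution by the Hautus test, and distinct roots give distinct admissible pairs.

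In the second case, consider
\[
(\lambda E-t_1A-\delta_0A_\tau)v=\mathbf 0,\qquad (t_2C_\tau+\kappa_0C_h)v=\mathbf 0
\]
on $\mathbb P^2\times\mathbb P^1\times\mathbb P^{n-1}$, with $E$ generic as well. The multihomogeneous B\'ezout and Bertini theorems \cite{SW} state that a square multihomogeneous system with generic coefficients has exactly its B\'ezout number of distinct solutions, none on a prescribed proper subvariety. Here that number is the coefficient of $\alpha^2\beta\gamma^{n-1}$ in $(\alpha+\gamma)^n(\beta+\gamma)^2$, which is $n(n-1)$. Excluding $t_1t_2\delta_0\kappa_0=0$ and multiplying the first equation by $E^{-1}$ gives $n(n-1)$ solutions of \eqref{hid} for a generic plant.

In both cases an admissible pair has $p$ parameters. Each of the following coincidences imposes more independent linear conditions on the plant than it has parameters, so generically none occurs.
\begin{itemize}
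\item Two solutions share $\lambda$ and have independent vectors: $2n+2p$ conditions and $2n+2p-1$ parameters.
\item Two distinct solutions share $\lambda$ and $v$. They then share $\delta_0$ and differ in $\kappa_0$, so $C_\tau v=C_hv=\mathbf 0$: $n+2p$ conditions and $n+1$ parameters.
\item The number $\lambda$ in a solution is an eigenvalue of $A$. Its eigenvector is independent of $v$, since $\delta_0A_\tau v\ne\mathbf 0$: $2n+p$ conditions and $2n+p-1$ parameters.
\item A solution has $Fv=\mathbf 0$: $n+p+r$ conditions and $n+p$ parameters. \hfill$\square$
\end{itemize}

\medskip
\textit{Proof of Lemma~\ref{l:rank}:}
There are $r\ell+p\binom{\mu+1}2$ rows, all of degree less than $\ell$. The stated dimension is therefore an upper bound, and one example attaining it suffices. Take $C_\tau=\mathbf 0$. Let $(C_h,D)$ be the direct sum of $p$ single-output blocks of size $\ell$ and an unmeasured zero block. We first make the rows in each block triangular, with prescribed diagonal entries.

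\emph{Construction of one block.} Let $\phi_1,\dots,\phi_\mu$ be any real polynomials with only positive roots and $\deg\phi_j=b+j-1$. Let $\Delta$ be a $\mu\times\mu$ upper triangular matrix with diagonal entries $\alpha_j=js+j^2$ and constant entries $\Delta_{mj}$, $m<j$, to be chosen. Let $D$ act as $\Delta$ on rows supported on the last $\mu$ coordinates. On the first $b$ unit rows, set
\[
e_iD=e_{i+1}+u_i\quad(i<b),\qquad e_bD=u_b,
\]
where the $u_i$ are affine in $s$ and supported on the last $\mu$ coordinates. With output row $e_1$, we get
\[
f:=e_1D^b=\sum_{i=1}^bu_i\Delta^{b-i}.
\]
The leading coefficient of $\Delta$ is nonsingular, so repeated division by $\Delta$ shows that $f$ can be any row of degree at most $b$ on these coordinates.

Put $\zeta_1=f$ and $\zeta_{i+1}=\zeta_i(\Delta-\alpha_iI)$. The rows $s^j\zeta_i$ with $i+j\le\mu$ have the same span as the rows $s^jf\Delta^{i-1}$ with $i+j\le\mu$, which are the rows of the lemma in this block. By induction, the components of $\zeta_i$ satisfy $\zeta_{im}=0$ for $m<i$, and
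\[
\zeta_{jj}=f_j\prod_{i<j}(\alpha_j-\alpha_i)+\sum_{m<j}\Delta_{mj}\psi_m,\qquad
\psi_m=\sum_{i\le m}\zeta_{im}\prod_{i<k<j}(\alpha_j-\alpha_k).
\]
Here $\psi_m$ has degree at most $b+j-2$. Among the free data, it involves only the first $j-1$ columns of $f$ and $\Delta$.

Suppose those columns have been chosen so that $\zeta_{mm}=\phi_m$ for $m<j$. The root of $\alpha_j-\alpha_k$ is $s_k=-(j+k)$. We have $\psi_m(s_k)=0$ for $m<k<j$, and $\psi_m(s_m)\ne0$ because $\phi_m$ has no negative root. A triangular system thus determines constants $\Delta_{mj}$ for which $\phi_j-\sum_m\Delta_{mj}\psi_m$ vanishes at $s_1,\dots,s_{j-1}$. Define $f_j$ as its quotient by $\prod_{i<j}(\alpha_j-\alpha_i)$. Then $\deg f_j\le b$ and $\zeta_{jj}=\phi_j$.

\emph{Reduction to diagonal rows.} In each block, scale coordinate $b+j$ by $\epsilon^j$, which is a similarity transformation of $(C_h,D)$, and scale $\zeta_i$ by $\epsilon^{-i}$. As $\epsilon\to0$, the row $\zeta_i$ tends to $\phi_ie_{b+i}$. Rank is lower semicontinuous, so it suffices to attain the bound with these limit rows.

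\emph{Choice of the roots.} Assign roots to all $p\mu$ polynomials $\phi_j$ in turn, running cyclically through $1,2,\dots,\ell$. Each polynomial has distinct roots, since its degree is less than $\ell$. The numbers of times that any two points are used differ by at most one.

Evaluation at $s=1,\dots,\ell$ identifies $\RR[s]_{<\ell}^{1\times n}$ with $\ell$ copies of $\RR^{1\times n}$. The rows of the matrices $s^jF$ span the direct sum of $\ell$ copies of the real row space of $F$. The limit rows span $V_1\oplus\dots\oplus V_\ell$, where $V_m$ is spanned by those unit rows whose polynomial $\phi_j$ does not vanish at $m$. The dimensions of the $V_m$ differ by at most one and sum to $p\binom{\mu+1}2$. For generic $F$, the total span therefore has dimension
\[
\sum_{m=1}^\ell\min\{n,\ r+\dim V_m\}=\min\Big\{n\ell,\ r\ell+p\binom{\mu+1}2\Big\}.
\]
This completes the proof. \hfill$\square$

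\begin{thebibliography}{99}

\bibitem{dar} M. Darouach, ``Linear functional observers for systems with delays in state variables,'' \emph{IEEE Trans. Autom. Control}, vol.~46, no.~3, pp.~491--496, 2001.

\bibitem{TNF} H. Trinh, P. T. Nam and T. Fernando, ``Existence and design of functional observers for time-delay systems with delayed output measurements,'' arXiv:2603.09395, 2026.

\bibitem{TNN} H. Trinh, P. T. Nam and T. N. Nguyen, ``Time-delay compensators for linear systems with delayed output measurements,'' arXiv:2604.17434, 2026.

\bibitem{T} H. Trinh, ``On time-delay compensators for delayed-output systems,'' arXiv:2606.10308, 2026.

\bibitem{Fer} T. Fernando, ``Complete characterization of minimum-order functional observers from Darouach to Luenberger,'' arXiv:2609.37992, 2026.

\bibitem{EK} E. Emre and P. P. Khargonekar, ``Regulation of split linear systems over rings: Coefficient-assignment and observers,'' \emph{IEEE Trans. Autom. Control}, vol.~27, no.~1, pp.~104--113, 1982.

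\bibitem{HZP} M. Hou, P. Z\'itek and R. J. Patton, ``An observer design for linear time-delay systems,'' \emph{IEEE Trans. Autom. Control}, vol.~47, no.~1, pp.~121--125, 2002.

\bibitem{Met} A. V. Metel'skii, ``Spectral reducibility of delay differential systems by a dynamic controller,'' \emph{Differential Equations}, vol.~47, no.~11, 2011.

\bibitem{KU} V. E. Khartovskii and O. I. Urban, ``Incomplete measurements-based finite stabilization of neutral systems by controllers with lumped commensurate delays,'' \emph{Avtomatika i Telemekhanika}, no.~1, pp.~3--26, 2025.

\bibitem{For} G. D. Forney, Jr., ``Minimal bases of rational vector spaces, with applications to multivariable linear systems,'' \emph{SIAM J. Control}, vol.~13, no.~3, pp.~493--520, 1975.

\bibitem{Kai} T. Kailath, \emph{Linear Systems}. Prentice-Hall, 1980, ch.~6.

\bibitem{SS} B. Shapiro and M. Shapiro, ``On eigenvalues of rectangular matrices,'' \emph{Proc. Steklov Inst. Math.}, vol.~267, pp.~248--255, 2009.

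\bibitem{SW} A. J. Sommese and C. W. Wampler, \emph{The Numerical Solution of Systems of Polynomials Arising in Engineering and Science}. World Scientific, 2005.

\end{thebibliography}

\end{document}
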